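# Lower Bounds for Similarity-Based Structural Clustering of Websites

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that comparing a bounded number of webpages at a time cannot recover the minimum description length (MDL) clustering of a website. Fix the parameters of the objective. For every $r$, we construct two sites on the same $N$ pages, such that any $r$ pages share equally many terms in both sites and all terms are equally frequent. Each site has a unique optimal clustering, and the two clusterings are independent. Every method that sees only these counts loses $\Omega_r(\log N)$ bits per page on one of the sites, whatever its running time. Exact recovery remains impossible for $r$ up to $(1-o(1))\log^* N$, while $r=O(2^{\log^* N})$ always gives enough information. For pairs, the best possible approximation ratio is $(1+o(1))(\log N)/\alpha$, where $\alpha$ is the cost of a data term. For triples it is a constant.

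## Categories and Subject Descriptors

H.2.8 [**Database Management**]: Data Mining; G.2.1 [**Discrete Mathematics**]: Combinatorics

## General Terms

Theory

## Keywords

structural clustering, minimum description length, similarity, lower bounds

## 1. INTRODUCTION

Before data can be extracted from a website, its pages have to be grouped by the script that produced them. The usual approach computes a similarity for each pair of pages and passes the result to a general clustering routine [7]. Blanco, Dalvi and Machanavajjhala [4] proposed a different one. They represent a page by a set of terms, and look for the clustering that gives the shortest description of the whole site.

Their work rests on a thesis, shared with XProj [2]: pairwise similarity is the wrong information, and a site has to be examined as a whole. They support it with four urls on which string similarity misleads, and with experiments against one similarity-based method. This leaves two possibilities open. A better algorithm might extract the right clustering from the same similarities. Failing that, similarities of triples or quadruples might be enough.

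**Our Contributions** We rule out both possibilities for similarities based on shared terms, and bound how far the thesis can be pushed. An *$r$-wise method* is told, for every set of at most $r$ pages, how many terms they have in common. It may use randomness and unlimited time. The case $r=2$ covers all algorithms based on the Jaccard, cosine or Hamming similarity of term sets. It does not cover measures that use the order of tokens, such as edit distance.

All results are worst-case statements for the objective of [4], with a fixed cost $\alpha>0$ per data term and a fixed cost $c\ge0$ per script.

1. Our main result is a construction (Theorem 2). For every $r$, it gives two sites of urls that no $r$-wise method can tell apart, and whose unique optimal clusterings are independent. Weighting terms by frequency does not help. For fixed $r$ the loss is $\Omega(\log N)$ bits per page, the same order as the entire cost of making every page its own cluster. In contrast, the two-way splits of [4] solve both sites exactly.

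2. The construction reaches $r=(1-o(1))\log^*N$, and we show that no construction can go beyond $O(2^{\log^*N})$ (Theorem 3 and Corollary 1). We do not close the gap between these bounds.

3. The best approximation ratio of a pairwise method is $(1+o(1))(\log N)/\alpha$. Merely grouping identical pages attains it. With triples the ratio falls to at most $1+(1+c)/\alpha$ (Theorem 1).

## 2. OVERVIEW

We first describe the ideas informally.

### 2.1 Why Pairs Are Not Enough

Consider two sites with $N$ pages. In site $A$, all pages share $N-2$ terms and each has one more term of its own. In site $B$, there are $N$ terms, and each page lacks a different one.

In both sites, a page has $N-1$ terms and two pages share $N-2$. Yet $A$ is the output of a single script, while no term of $B$ occurs on every page. A pairwise method must treat the two sites alike. Any three pages tell them apart, so larger $r$ needs another idea.

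### 2.2 Hiding a Script

View a set of urls as a table, with a row for each page and a column for each position. We want to exchange a script column, together with some data columns, for data columns alone. On any $r$ rows, the exchange should only permute the columns.

This requirement forces dependencies among the data columns. But MDL rewards dependent columns by turning them into scripts. The difficulty is to satisfy the requirement exactly while keeping *every* set of data columns too unpredictable to be worth a cluster.

We cut the pages into many slices, and replace the script token by a random token one slice at a time. A set of $r$ pages notices a step only if one of them lies in the current slice. At most $r-1$ then lie outside it, so the solution for $r-1$ can simulate that step. Inside the slice, the columns of this simulation are perfectly correlated. The slice must therefore be exponentially thin in the number of these columns. Each increase of $r$ costs one exponential, which is the source of $\log^*N$.

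### 2.3 Why Hiding Eventually Fails

Suppose a few pages of a cluster have only the script in common. Comparing them with one further page then shows whether that page carries the script. We prove that every optimal cluster contains such a set of $O(2^{\log^*N})$ pages.

## 3. PROBLEM DEFINITION

Logarithms are to base 2, and $[q]=\{1,\dots,q\}$. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(i+1)=2^{\mathrm{tow}(i)}$. Let $\log^*x$ be the least $i\ge0$ with $\mathrm{tow}(i)\ge x$. Hidden constants may depend on $\alpha$ and $c$.

A *site* $W$ consists of $N$ pages, each with a finite set $T(w)$ of terms. As in [4], different pages may have the same terms. A url $a_1/a_2/\cdots/a_D$ has the terms $(pos_j=a_j)$. For a nonempty set $U$ of pages, let
$$script(U)=\bigcap_{w\in U}T(w),\qquad s(U)=|script(U)|.$$
A *clustering* $C$ is a partition of the pages. Its cost, as defined in [4], is
$$mdl(C)=\sum_{U\in C}\ \sum_{w\in U}\left(\frac{c}{|U|}+\log\frac{N}{|U|}+\alpha\bigl(|T(w)|-s(U)\bigr)\right).\tag{1}$$
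We call the summand the *cost of $w$*, and $|T(w)|-s(U)$ its *arity*. Let $opt$ be the minimum of (1), and let $loss(C)=(mdl(C)-opt)/N$.

DEFINITION 1. *The* $r$-profile *of a site is the function $Q\mapsto s(Q)$ on sets of pages with $1\le|Q|\le r$. Two sites on the same pages are* $r$-twins *if their $r$-profiles agree. An* $r$-wise method *is a map, possibly randomized, from $r$-profiles to clusterings.*

By inclusion-exclusion, the $r$-profile determines the size of every region in the Venn diagram of any $r$ pages. A randomized method is judged by its expected cost.

PROBLEM 1. *Find the least $r=r^*(N)$ such that any two $r$-twins with at most $N$ pages have the same optimal clusterings. For smaller $r$, find how much an $r$-wise method must lose.*

## 4. PROPERTIES OF OPTIMAL CLUSTERS

The three properties below are used only for the upper bounds. All lemmas in Sections 4 and 5 are proved in Appendix A.

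**Sets of Data Terms Are Rare**

The first property extends the large component effect of [4] from single terms to sets of terms.

LEMMA 4.1. *Let $U$ be a cluster of an optimal clustering, and let $G$ be a set of terms disjoint from $script(U)$. The fraction of pages of $U$ that contain $G$ is at most $2^{c+2-\alpha|G|}$. In particular, every arity is at most*
$$a_N=(\log N+c+2)/\alpha .$$

**A Few Pages Reveal the Script**

For $i\ge1$, put $r_i=\lceil64/\alpha\rceil\,2^i+\lfloor2(c+2)/\alpha\rfloor+2$.

LEMMA 4.2. *Every cluster $U$ of an optimal clustering has a nonempty subset $Q$ with $|Q|\le r_i-2$ and $s(Q)-s(U)\le a_N/\mathrm{tow}(i)$.*

**Revealed Scripts Transfer to Twins**

LEMMA 4.3. *Let $C$ be a clustering of $W$. For each $U\in C$, let $Q_U\subseteq U$ be nonempty with $|Q_U|\le r-2$, and put $g_U=s(Q_U)-s(U)$. There is a clustering $C'$ whose cost on every $r$-twin of $W$ is at most*
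$$mdl(C)+(1+c)\sum_{U\in C}|U|\,g_U .$$
*If all $g_U$ are zero, then $C'=C$.*

The *minimax method* returns the clustering whose largest cost, over all sites with the given profile, is smallest. Up to renaming terms there are finitely many such sites. This method meets every bound supplied by Lemma 4.3. We make no claim about its running time.

## 5. LIMITS OF SIMILARITY-BASED CLUSTERING

We treat pairs and triples in Sec. 5.1. Sec. 5.2 contains the main construction, and Sec. 5.3 bounds how much it can be improved.

### 5.1 A Special Case: Pairs and Triples

THEOREM 1. *The best approximation ratio of a 2-wise method on sites with $N$ pages is $(1+o(1))(\log N)/\alpha$. There is a 3-wise method with ratio at most $1+(1+c)/\alpha$.*

PROOF. The sites $A$ and $B$ of Sec. 2.1 are 2-twins, with $opt_A\le c+\alpha N$ and $opt_B\le N(\log N+c)$. Let $\varphi$ be the expected fraction of pages that a method puts in clusters of size greater than $1+\log^3N$.

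In $B$, a page in a cluster $U$ has arity $|U|-1$. If $\varphi\ge(\log N)^{-1/2}$, the ratio on $B$ is therefore $\Omega(\log^{3/2}N)$. Otherwise the logarithmic terms of (1) sum to at least $(1-o(1))N\log N$ in expectation, and the ratio on $A$ is at least $(1-o(1))(\log N)/\alpha$.

For the matching upper bound, let $C_=$ be the partition into classes of identical pages. The 2-profile determines it. Take an optimal clustering, and move each page of positive arity into a cluster of its own. At most $opt/\alpha$ pages move, and each then costs $\log N+c$. If $n_0>0$ pages remain from a cluster of size $n$, their logarithmic terms grow by $n_0\log(n/n_0)\le(n-n_0)\log e$ in total.

The new clustering refines $C_=$, and both have all arities zero. So $C_=$ costs no more, and
$$mdl(C_=)\le\left(1+\frac{\log N+c+\log e}{\alpha}\right)opt .$$

For triples, apply Lemma 4.3 to an optimal clustering, with $Q_U$ a single page of least arity in $U$. Then $\sum_U|U|g_U\le opt/\alpha$. □

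### 5.2 The General Case: Lower Bound

THEOREM 2. *Fix $\alpha>0$ and $c\ge0$. For every $r\ge1$ there are integers $q,\gamma$, with $2\le q,\gamma\le\mathrm{tow}(r+\log^*r+O(1))$, such that the following holds. For every $d\ge1$ and $k=q^d$, there are two sites of urls $W_1,W_2$ on the same set of $N\le k^\gamma$ pages with these properties.*

*(a) All urls have the same length $D\le\gamma d$. At every position, each of $q$ tokens occurs in exactly $N/q$ pages.*

*(b) For any $r$ pages, their $r\times D$ tables of tokens in $W_1$ and $W_2$ differ by a permutation of columns. In particular, the sites are $r$-twins.*

*(c) $W_i$ has a unique optimal clustering $C_i$, with $k$ clusters of equal size. Each cluster of $C_1$ meets each cluster of $C_2$ in exactly $N/k^2$ pages.*

*(d) Every clustering $C$ satisfies $loss_1(C)+loss_2(C)\ge2\log k$.*

By (b) and (d), every $r$-wise method has expected loss at least $(\log N)/\gamma$ on one of the sites. By (a), this remains true if it also learns the frequencies of the shared terms. By (c), the right answer for one site has precision and recall $1/k\le N^{-1/\gamma}$ on the other.

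The proof has three steps.

**1. Masks**

The exchange of columns in Sec. 2.2 is made by the following object. We write $\mathbf 1[\cdot]$ for an indicator. Empty products equal 1.

DEFINITION 2. *An* $(r,b)$-mask *over $[q]$ consists of a finite set $\Omega$, functions $f_t:[q]\times\Omega\to[q]$ and signs $\sigma_t\in\{+1,-1\}$, for $t\in[n]$, with three properties.*

*(M1) For all $0\le s\le r$, all inputs $(y_1,\omega_1),\dots,(y_s,\omega_s)$ and all tokens $a_1,\dots,a_s$,*
$$\sum_t\sigma_t\prod_{i=1}^s\mathbf 1[f_t(y_i,\omega_i)=a_i]=\prod_{i=1}^s\mathbf 1[y_i=a_i].$$

*(M2) Each $f_t$ maps a uniform input to a uniform token. For each fixed $y$, the map $f_t(y,\cdot)$ takes all $q$ values.*

*(M3) For each fixed $y$, each $G\subseteq[n]$ and all tokens $(a_t)_{t\in G}$, a uniform $\omega$ satisfies*
$$\Pr\bigl[f_t(y,\omega)=a_t\text{ for all }t\in G\bigr]\le2^{-b|G|}.$$

Property (M1) says that, on any $r$ rows, the positive columns are a permutation of the negative columns together with the column $y$. Its case $s=0$ shows that $(n+1)/2$ of the functions are positive. Property (M3) says that fixing any set of columns costs at least $b$ bits per column.

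LEMMA 5.1. *Let $r\ge1$ and $b\ge2$ be integers, $B=2^r(b+2)-2$ and $q=2^B$. There is an $(r,b)$-mask over $[q]$ with $|\Omega|\le q^n$ and $2Bn\le\mathrm{tow}(r+\log^*(2B))$.*

**2. The Two Sites**

Take the mask of Lemma 5.1 with $b=\lfloor\alpha\rfloor+2$, and put $L=\lceil(2B+c)/\alpha\rceil$. There is one page for each choice of
$$y_{i,j}\in[q],\qquad\omega_{i,j,l}\in\Omega\qquad(i\in\{1,2\},\ j\in[d],\ l\in[L]).$$
Its url has a block of $(n+1)/2$ positions for each triple $(i,j,l)$.

- In $W_i$, the block holds $y_{i,j}$, followed by the values $f_t(y_{i,j},\omega_{i,j,l})$ for the negative $t$.
- In the other site, it holds the values $f_t(y_{i,j},\omega_{i,j,l})$ for the positive $t$.

We call the positions that hold some $y_{i,j}$ *script positions*, and the others *mask positions*.

Property (a) follows from (M2). Property (b) follows by applying (M1) to each block. For the sizes, put $\gamma=2(1+Ln)$. Then
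$$D=dL(n+1)\le\gamma d,\qquad N=q^{2d}|\Omega|^{2dL}\le k^\gamma .$$
Since $L=O(B)$ and $\log^*(2B)\le\log^*r+O(1)$, the bounds on $q$ and $\gamma$ follow.

Let $C_i$ group the pages by the value of $(y_{i,1},\dots,y_{i,d})$. Its clusters have the sizes and intersections stated in (c).

**3. The Cost of Any Clustering**

Let $U$ be any nonempty set of pages. Let $e_i$ be the number of $j$ for which $y_{i,j}$ is constant on $U$. Let $h$ be the number of mask positions of $W_1$ that are constant on $U$. In $W_1$ we then have $s(U)=Le_1+h$.

Given all the $y_{i,j}$, the blocks of a random page are independent. So (M3) gives
$$\log(N/|U|)\ge B(e_1+e_2)+bh.\tag{2}$$
A cluster of $C_1$ has size $N/k$ and $e_1=d$, so (2) forces $h=0$. Every page therefore has cost $ck/N+Bd+\alpha(D-Ld)$ under $C_1$. The cost of a page in a cluster $U$ exceeds this by
$$\Delta(U)=\left(\frac c{|U|}-\frac{ck}N\right)+\left(\log\frac N{|U|}-Bd\right)+\alpha L(d-e_1)-\alpha h .$$
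The first bracket is at least $-c(d-e_1)$. Indeed, it is always at least $-c$, and if $e_1=d$ then $|U|\le N/k$. Using (2) and $\alpha L\ge2B+c$, we get
$$\Delta(U)\ge B(d-e_1+e_2)+(b-\alpha)h\ge0.\tag{3}$$

Hence $C_1$ is optimal for $W_1$. If $\Delta(U)=0$, then (3) gives $e_1=d$ and $h=0$. The formula for $\Delta(U)$ then gives $|U|=N/k$, so $U\in C_1$. The same argument applies to $W_2$, which proves (c).

In $W_2$, the excess of the same page is at least $B(d-e_2+e_1)$. The two excesses sum to at least $2Bd=2\log k$. Averaging over the pages proves (d), and completes the proof of Theorem 2. □

These sites are easy once the terms themselves can be examined. A *two-way split*, as in [4], divides a cluster into the pages that have a given term and those that do not.

LEMMA 5.2. *On $W_i$, start from a single cluster, and make two-way splits that strictly reduce the cost until none is left. In whatever order this is done, the result is $C_i$.*

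### 5.3 The General Case: Upper Bound

THEOREM 3. *For every $i\ge1$, the minimax $r_i$-wise method has loss at most $(1+c)a_N/\mathrm{tow}(i)$ on every site with $N$ pages. If $\mathrm{tow}(i)>a_N$, then any two $r_i$-twins with $N$ pages have the same optimal clusterings.*

PROOF. Apply Lemmas 4.2 and 4.3 to an optimal clustering $C$. This gives the first claim.

If $\mathrm{tow}(i)>a_N$, every $g_U$ is an integer below 1, hence zero. So $C$ costs at most $opt$ on any twin. Exchanging the two sites shows that their optimal costs are equal. Thus a clustering that is optimal for one is optimal for the other. □

Since $r_i=O(2^i)$, Theorem 3 and the case $d=1$ of Theorem 2 give the following.

COROLLARY 1. *For fixed $\alpha>0$ and $c\ge0$,*
$$\log^*N-\log^*(\log^*N)-O(1)\ \le\ r^*(N)\ \le\ O\bigl(2^{\log^*N}\bigr).$$

Theorem 3 also shows that the constant $\gamma$ in Theorem 2 must be at least a tower of height $\log r-O(1)$.

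## 6. RELATED WORK

The objective (1), the large component effect and recursive splitting are due to Blanco, Dalvi and Machanavajjhala [4]. They also prove NP-hardness, with $\alpha$ chosen as part of the instance. Our lower bounds concern information and need no complexity assumption. Gottron [7] compares pairwise measures for webpages, and Agarwal et al. [1] study clustering from similarities of larger groups. We know of no earlier lower bound for (1) that covers all such methods.

Pairs of set systems whose small intersections have equal sizes are classical. They appear as null designs [6] and in the study of inclusion-exclusion [9]. The standard example takes the even and the odd subsets of $r+1$ pages as the terms of two sites. For fixed $\alpha,c$ and large $r$, both sites are best clustered into singletons, so the example gives no bound here. A mask is a null design with the additional properties (M2) and (M3).

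The closest construction that we know is that of Lovett, Solomon and Zhang [11, Claim 6.8]. They make a spread family (defined in Appendix B) pairwise intersecting by giving each set one full row, chosen from exponentially many. Our thin slices use this idea. We iterate it and add signs and a telescoping sum, so that intersections have exactly prescribed sizes.

The proof of Lemma 4.2 combines known tools. Passing to a spread subfamily is standard in work on sunflowers [3, 11]. Lemma B.1 is a weak form of Pham's selector theorem [12], and our proof of it follows the method of Li [10]. The use of softmax weights to obtain log-concave conditional laws comes from Hua, Song and Tudose [8]. The tail bound from marginal densities at zero is an argument of Bobkov and Nazarov [5].

## 7. CONCLUSIONS

Counting the terms shared by a bounded number of pages does not determine the MDL clustering of a site. The number of pages that must be compared at once is unbounded, although it grows extremely slowly. The sites of Theorem 2 are very large, and they do not predict behavior on real websites. The main open question is whether $r^*(N)=O(\log^*N)$.

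# APPENDIX

## A. PROOFS OF LEMMAS

We use one estimate twice. Suppose we split off a fraction $x\in(0,1)$ of a cluster $U$, and this part gains at least $g$ script terms. The binary entropy of $x$ is at most $x\log(e/x)$, so the cost changes by at most
$$c+x|U|\bigl(\log(e/x)-\alpha g\bigr).\tag{4}$$

PROOF OF LEMMA 4.1. Let $x$ be the fraction in question. We may assume $G\ne\emptyset$ and $x>0$. Then $x<1$ and $x|U|\ge1$. By optimality, (4) is nonnegative for $g=|G|$. Hence $\alpha|G|\le c+\log(e/x)$, which gives the first claim. For the second, take $G=T(w)\setminus script(U)$ and use $x\ge1/N$. □

PROOF OF LEMMA 4.2. For $G$ disjoint from $script(U)$, let $x(G)$ be the fraction of pages of $U$ that contain $G$. Choose $G_0$ to maximize $x(G)2^{\alpha|G|/2}$. The maximum is at least 1, so Lemma 4.1 gives $|G_0|\le2(c+2)/\alpha$.

Let $w$ be uniform among the pages of $U$ that contain $G_0$, and put $S=T(w)\setminus(script(U)\cup G_0)$. Then $|S|\le a_N$. By the choice of $G_0$, we have $\Pr[G\subseteq S]\le2^{-\alpha|G|/2}$ for all $G$.

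Lemma B.3 with $\kappa=2^{\alpha/2}$ gives at most $\lceil64/\alpha\rceil2^i$ pages whose sets $S$ have at most $a_N/\mathrm{tow}(i)$ common terms. For each term of $G_0$, add a page of $U$ that lacks it. These pages form $Q$. □

PROOF OF LEMMA 4.3. Split each $U$ according to the value of $T(w)\cap script(Q_U)$. There are at most $2^{g_U}$ parts, so the logarithmic terms of (1) grow by at most $|U|g_U$. The number of clusters also grows by at most $|U|g_U$. It remains to show that no arity increases, in any twin.

Let $U'$ be a part. Pick $v\in U'$ and put $Q'=Q_U\cup\{v\}$. Every $w\in U'$ satisfies $s(Q'\cup\{w\})=s(Q')$. These sets have at most $r$ pages, so the equality also holds in the twin. There it says that $w$ contains every term common to $Q'$.

The script of $U'$ in the twin thus has at least $s(Q')\ge s(U)$ terms. Page sizes are the same in both sites, so no arity increases. □

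PROOF OF LEMMA 5.1. For a $(0,B)$-mask, take $\Omega=[q]$ and the single positive function $f(y,\omega)=\omega$.

Now suppose we have a $(p,\beta)$-mask with $n$ functions, where $\beta$ is an integer and $2\le\beta\le B$. We build a $(p+1,\beta/2-1)$-mask. Put $m=2^{\beta n}$ and
$$\Omega'=[m]\times[q]\times\Omega^m .$$
Write a new input as $(y;J,z,\omega_1,\dots,\omega_m)$. The coordinate $J$ is the slice.

There are $n'=2mn+1$ new functions. One is $z$, with positive sign. For each $j\in[m]$ and $t\in[n]$ there are two more: $f^+_{j,t}$ with sign $\sigma_t$, and $f^-_{j,t}$ with sign $-\sigma_t$. Their values are as follows.

| | $J<j$ | $J=j$ | $J>j$ |
|---|---|---|---|
| $f^+_{j,t}$ | $f_t(y,\omega_j)$ | $y$ | $f_t(z,\omega_j)$ |
| $f^-_{j,t}$ | $f_t(y,\omega_j)$ | $z$ | $f_t(z,\omega_j)$ |

*Property (M1).* Fix inputs $x_1,\dots,x_s$ and tokens $a_1,\dots,a_s$, with $s\le p+1$. For a function $f$ and $I\subseteq[s]$, put $\langle f\rangle_I=\prod_{i\in I}\mathbf 1[f(x_i)=a_i]$. We omit $I$ when $I=[s]$.

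For $0\le j\le m$, let $g_j$ be the function that equals $y$ if $J\le j$, and $z$ otherwise. We claim that, for each $j\in[m]$,
$$\sum_t\sigma_t\bigl(\langle f^+_{j,t}\rangle-\langle f^-_{j,t}\rangle\bigr)=\langle g_j\rangle-\langle g_{j-1}\rangle.\tag{5}$$
Let $I$ index the inputs with $J=j$, and let $I'$ index the rest. On $I'$ we have $g_j=g_{j-1}$ and $f^\pm_{j,t}=f_t(g_j,\omega_j)$. The two sides of (5) are therefore
$$\bigl(\langle y\rangle_I-\langle z\rangle_I\bigr)\sum_t\sigma_t\langle f_t(g_j,\omega_j)\rangle_{I'}\qquad\text{and}\qquad\bigl(\langle y\rangle_I-\langle z\rangle_I\bigr)\langle g_j\rangle_{I'} .$$
If $I=\emptyset$, both vanish. Otherwise $|I'|\le p$, and they agree by (M1) for the old mask.

Summing (5) over $j$ gives $\langle g_m\rangle-\langle g_0\rangle=\langle y\rangle-\langle z\rangle$. The function $z$ contributes the missing $\langle z\rangle$.

*Property (M2).* Take a uniform input and condition on $J$. Each new function is then $y$, or $z$, or an old function at a uniform input, so it is uniform. Since $m\ge2$, we can choose $J\ne j$, and so $f^\pm_{j,t}$ takes all values for each fixed $y$. The same is true of $z$.

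*Property (M3).* Fix $y$, and prescribe values for a set $G$ of new functions. Let $h_j$ of them have first index $j$, and let $h=\sum_jh_j$.

Condition on $z$ and on $J=i$. For each $j\ne i$, the prescription fixes at least $h_j/2$ distinct old functions, evaluated at $\omega_j$ and at one fixed first argument. The $\omega_j$ are independent. So the conditional probability is at most $2^{-\beta(h-h_i)/2}$.

At most $h$ values of $i$ have $h_i>0$, and always $h_i\le2n$. The average of this bound over $i$ is thus at most
$$2^{-\beta h/2}\left(1+\frac{h\,2^{\beta n}}m\right)=2^{-\beta h/2}(1+h)\le2^{-(\beta/2-1)h}.$$
If $z\in G$, its prescribed value contributes a further factor $1/q\le2^{-\beta}$. This proves (M3).

*Sizes.* After $p$ steps, $\beta=2^{r-p}(b+2)-2$. So $r$ steps give an $(r,b)$-mask. The bound $|\Omega|\le q^n$ is preserved, because $m\le q^n$ and
$$|\Omega'|=mq|\Omega|^m\le q^{n+1+mn}\le q^{n'} .$$
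Finally, put $u=2Bn$, which is initially $2B\ge12$. Since $n'\le3n2^{Bn}$, one step gives $u'\le3u2^{u/2}\le2^u$. After $r$ steps, $u\le\mathrm{tow}(r+\log^*(2B))$. □

PROOF OF LEMMA 5.2. Take $i=1$. Call a set of pages a *box* if it is defined by conditions $y_{1,j}\in A_j$, with each $A_j\subseteq[q]$ nonempty. The initial cluster is a box.

Suppose a box is split on a term at a mask position. By (M2), both parts contain every combination of the values $y_{1,j}$ that occurs in the box. So no script position becomes constant. If a part is a fraction $x$ of the box and has $h$ constant mask positions, then (M3) gives $\log(1/x)\ge bh\ge\alpha h$. The split therefore does not reduce the cost.

A proper split at a script position gives two boxes, and exists whenever some $|A_j|\ge2$. It has $x\ge1/q$ and $g\ge L$ in (4). Since $\alpha L\ge2B+c$, $B>\log e$ and $x|U|\ge1$, it strictly reduces the cost.

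Thus all clusters remain boxes, and the process stops exactly when each has $|A_j|=1$ for all $j$. This is $C_1$. □

## B. INTERSECTIONS IN SPREAD FAMILIES

Let $X$ be a finite set. A random subset $S$ of $X$ is *$\kappa$-spread* if $\Pr[G\subseteq S]\le\kappa^{-|G|}$ for every $G\subseteq X$. A family $\mathcal F$ of subsets of $X$ is $\kappa$-spread if it supports such a random set.

In the next two lemmas, $\mathcal F$ is $\kappa$-spread with $\kappa\ge512$. We put $\rho=\kappa^{-1/3}$, and let $\ell$ be uniform on $[0,1]^X$. A *weighting* assigns to each $S\in\mathcal F$ a nonnegative vector $\lambda_S$ supported on $S$. We write $|\lambda_S|$ for the sum of its entries, and put
$$\phi_S(\ell)=\sum_x\lambda_{S,x}(2\rho-\ell_x).$$

LEMMA B.1. *For every weighting, $\Pr[\max_S\phi_S(\ell)<0]\le\rho$.*

PROOF. Call a set $Y$ *good for $S$* if $S\setminus Y$ has $\lambda_S$-weight at most $\rho|\lambda_S|$. Let $R=\{x:\ell_x\le\rho\}$. If $R$ is good for $S$, then $\phi_S(\ell)\ge0$.

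Let $g(R)$ be the indicator that $R$ is good for no $S$, and let $\beta=\mathbb Eg$. We show that $\beta\le\rho$. Expand
$$g(R)=\sum_{G\subseteq X}g_G\prod_{x\in G}(\mathbf 1[x\in R]-\rho).$$
By orthogonality, $g_\emptyset=\beta$ and $\sum_Gg_G^2(\rho(1-\rho))^{|G|}=\beta$.

For $S\in\mathcal F$, consider the multilinear polynomial
$$P_S(z)=\sum_{G\subseteq S}g_G\prod_{x\in G}(z_x-\rho).$$
At the indicator vector of $Y\subseteq S$, it equals $\mathbb E[g\mid R\cap S=Y]$. This is zero if $Y$ is good for $S$. Supersets of good sets are good, so by multilinearity $P_S(z)=0$ for every real $z$ such that $\{x:z_x=1\}$ is good for $S$.

Choose the $z_x$ independently, equal to $1-(1-\rho)/\rho^2$ with probability $\rho^2$, and to 1 otherwise. Each has mean $\rho$ and variance $v\le(1-\rho)/\rho^2$. By Markov's inequality, $P_S(z)\ne0$ with probability at most $\rho$. Cauchy-Schwarz gives
$$\beta^2=(\mathbb EP_S)^2\le\rho\,\mathbb EP_S^2=\rho\sum_{G\subseteq S}g_G^2v^{|G|}.$$
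Average over a $\kappa$-spread $S$. Since $v/\kappa\le\rho(1-\rho)$, we obtain $\beta^2\le\rho\beta$. □

LEMMA B.2. *Suppose the members of $\mathcal F$ have size at most $a$, and put $\kappa'=\frac12\exp(\kappa^{1/3}/32)$. There is a random pair $(S,S')$ in $\mathcal F^2$ such that $S\cap S'$ is $\kappa'$-spread and $\mathbb E|S\cap S'|\le a/\kappa'$.*

PROOF. Put $K=1/(8\rho)\ge1$, so that $1/\kappa'=2e^{-K/4}$. For a weighting $\lambda$, let
$$F(\ell)=\ln\sum_{S\in\mathcal F}e^{\phi_S(\ell)} .$$
Given $\ell$, draw $\mathbf S\in\mathcal F$ with probabilities $e^{\phi_S(\ell)-F(\ell)}$. The function $F$ is convex. Hence, given $\mathbf S=S$, the vector $\ell$ has a smooth, positive, log-concave density on the cube. Let $p_{S,x}$ be the marginal density of $\ell_x$ under this law.

*Choosing the weights.* Fix $M>0$. Consider the map that replaces each $\lambda_{S,x}$, for $x\in S$, by $\lambda_{S,x}+K-p_{S,x}(0)$, truncated to $[0,M]$. It is continuous, so Brouwer's theorem gives a fixed point. There, for all $x\in S$,
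$$\lambda_{S,x}>0\ \Rightarrow\ p_{S,x}(0)\le K,\qquad\lambda_{S,x}<M\ \Rightarrow\ p_{S,x}(0)\ge K.\tag{6}$$

*The weights are rarely large.* Let $\mu_x=\mathbb E\lambda_{\mathbf S,x}$ and $\Lambda=\sum_x\mu_x$. Define
$$\psi_x(u)=\mathbb E[\lambda_{\mathbf S,x}\mid\ell_x=u]=\mathbb E[-\partial_xF(\ell)\mid\ell_x=u].$$
This function has integral $\mu_x$, and is nonincreasing because $F$ is convex. By (6),
$$\psi_x(0)=\sum_S\Pr[\mathbf S=S]\,\lambda_{S,x}\,p_{S,x}(0)\le K\mu_x .$$
It follows that
$$\mathbb E[\lambda_{\mathbf S,x}\ell_x]=\int_0^1\!\!\int_t^1\psi_x(u)\,du\,dt\ge\int_0^{1/K}\mu_x(1-Kt)\,dt=4\rho\mu_x .$$
Thus $\mathbb E\phi_{\mathbf S}(\ell)\le-2\rho\Lambda$. Now $F(\ell)$ equals $\mathbb E[\phi_{\mathbf S}\mid\ell]$ plus the entropy, in nats, of $\mathbf S$ given $\ell$. So $\mathbb EF\le-2\rho\Lambda+\ln|\mathcal F|$.

On the other hand, $F\ge\max_S\phi_S\ge-\min_S|\lambda_S|\ge-\Lambda$ everywhere. By Lemma B.1, $F\ge0$ with probability at least $1-\rho$. Hence $\mathbb EF\ge-\rho\Lambda$, and so $\Lambda\le\ln|\mathcal F|/\rho$.

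Call $S$ *saturated* if some $\lambda_{S,x}=M$. Then $\mathbf S$ is saturated with probability at most $\varepsilon_M=\ln|\mathcal F|/(\rho M)$.

*A tail bound.* Let $S$ be unsaturated and $G\subseteq S$. For $t\in[0,1)$, put
$$\Psi(t)=\Pr[\ell_x\ge t\text{ for all }x\in G\mid\mathbf S=S].$$
Prékopa's theorem [13] states that integrating out some variables of a log-concave function leaves a log-concave function. So $\Psi$ is log-concave. Also $\Psi(0)=1$, and $\Psi'(0)=-\sum_{x\in G}p_{S,x}(0)\le-K|G|$ by (6). Therefore
$$\Psi(1/2)\le e^{-K|G|/2}.\tag{7}$$

*The pair.* Draw $\mathbf S$ from $\ell$, and draw $\mathbf S'$ by the same rule from $(1-\ell_x)_{x\in X}$. Then $\mathbf S\cap\mathbf S'$ is contained in the union of
$$E=\{x\in\mathbf S:\ell_x\ge1/2\}\qquad\text{and}\qquad E'=\{x\in\mathbf S':\ell_x\le1/2\}.$$
If $G\subseteq\mathbf S\cap\mathbf S'$, then $G$ splits into a part inside $E$ and a part inside $E'$. There are $2^{|G|}$ splits. Applying (7) to the larger part of each gives
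$$\Pr[G\subseteq\mathbf S\cap\mathbf S']\le(2e^{-K/4})^{|G|}+2\varepsilon_M .$$
Applying (7) to single elements gives $\mathbb E|\mathbf S\cap\mathbf S'|\le2ae^{-K/2}+2a\varepsilon_M$.

Let $M\to\infty$, and take a convergent subsequence of these distributions on the finite set $\mathcal F^2$. The limit is the required pair. □

LEMMA B.3. *Let $\kappa>1$, and let $\mathcal F$ be a $\kappa$-spread family of sets of size at most $a$. For every $i\ge1$, some nonempty collection of at most $\lceil32/\log\kappa\rceil2^i$ members of $\mathcal F$ has at most $a/\mathrm{tow}(i)$ common elements.*

PROOF. Let $\mathcal F_0$ be the family of intersections of $\lceil32/\log\kappa\rceil$ members of $\mathcal F$, with repetitions allowed. Independent sampling shows that it is $\kappa_0$-spread for $\kappa_0=2^{32}$.

Let $\mathcal F_{j+1}$ consist of the intersections of two members of $\mathcal F_j$, and put $\kappa_{j+1}=\frac12\exp(\kappa_j^{1/3}/32)$. Write $u_j=\kappa_j^{1/3}/100$. Then $u_0\ge16$, and $u_{j+1}\ge e^{u_j}/126\ge2^{u_j}$ whenever $u_j\ge16$. Hence $\kappa_j\ge\max(512,\mathrm{tow}(j))$ for all $j$.

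By Lemma B.2 and induction, $\mathcal F_i$ is $\kappa_i$-spread and has a member of size at most $a/\kappa_i\le a/\mathrm{tow}(i)$. □
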